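# Overflow Flags Are Coarse Dashboards: A Square-Root Law for Making Room by Trial and Undo

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose context overflows must choose which blocks to archive. Xu, Li and Zhang prove that this choice is expensive without a dashboard of block sizes. Their bound assumes that no archive is taken back, and their hard instance becomes easy once the agent may try a set, check the overflow flag, and undo. We determine how much of the separation survives.

Consider one overflow with $n$ blocks of hidden sizes and known recovery costs in $[0,1]$. The agent's only means of measurement is $Q$ free adaptive trials, and its computation is unrestricted. For large $n$ and $n^{29}\le Q\le 2^{n/1000}$, the optimal worst-case excess cost over a full dashboard is $\Theta(\sqrt{n/\log Q})$.

The lower bound uses unit costs and blocks that differ by one token. It becomes $\Omega(\sqrt{n/(I+\log Q)})-O(1)$ when the agent also receives $I$ bits of size information. Bounded excess therefore takes $\Omega(n)$ bits or exponentially many trials. The upper bound is deterministic and allows arbitrary real sizes. It builds a substitute dashboard that is correct for every archive set to within $O(\sqrt{n/\log Q})$ blocks.

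## 1 Introduction

A tool agent accumulates messages and observations until its prompt no longer fits. Archiving frees space without destroying evidence, but each archived block may have to be read back. The cheapest way to make room depends on which blocks will be needed and on how large they are.

VISTA [1] supplies the sizes through a dashboard. Its authors justify this with an instance in which one hidden block is $\kappa$ times larger than the others. An agent with $I$ bits of information about that block incurs at least
$$\kappa\Big[1-\frac{I+1}{\log((n-\kappa)/\kappa)}\Big]_+$$
expected recoveries, while a full dashboard incurs none. At $\kappa=n/5$ and $I=0$, the gap is $n/10$.

That proof shows the overflow flag to be uninformative because the agent only ever adds to its archive. Yet lossless archiving is reversible. An agent that tries each block alone and then restores it finds the bulky block in $n$ trials. The training objective of [1] penalizes such undo pairs, but the lower bound does not cover them.

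We ask how large a separation holds against every use of trial and undo. This isolates the part of the dashboard that experiment cannot replace. We contribute three results.

- **A separation that survives undo.** With $Q$ trials and an interface of rate $I$, the expected excess can be $\Omega(\sqrt{n/(I+\log Q)})-O(1)$. The $\log n$ bits that solve the instance of [1] are far from enough in general.
- **A matching limit.** With $n^{O(1)}2^{O(n/\Delta^2)}$ trials and unrestricted computation, the flag yields a substitute dashboard accurate to $\Delta$ blocks. For costs in $[0,1]$, the lower bound is thus tight when $I=O(\log Q)$ and $n^{29}\le Q\le2^{n/1000}$.
- **A bound for noisy perception.** Under the log-normal perception model of [1], any fixed noise level leaves the same order of excess in that range of $Q$.

## 2 Methodology

### 2.1 Problem Setup

Logarithms are base 2. We write $s(S)=\sum_{i\in S}s_i$ and identify sets with their indicator vectors.

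**Definition 1 (Make-room instance).** There are $n$ blocks. Archiving block $i$ frees $s_i>0$ net tokens and has recovery cost $c_i\in[0,1]$. The prompt is over budget by $D$, where $0<D\le s([n])$. A set $S$ *clears* if $s(S)\ge D$. The *excess* of a clearing set is $c(S)-\mathrm{OPT}$, where $\mathrm{OPT}$ is the least cost of a clearing set.

The agent knows $c$. A full dashboard also shows $(s,D)$ and permits zero excess. With unit costs, excess counts avoidable block recoveries.

**Definition 2 (Probing agent).** A *probe* names a set and returns whether it clears. The agent makes at most $Q$ adaptive probes at no cost, and must then output a clearing set. On a random instance it may first receive an observation $Y$. As in [1], the *rate* of $Y$ is its mutual information with the instance. The agent's coins are independent of both.

A probe idealizes archiving a set, reading the flag, and undoing the archive.

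### 2.2 Substitute Ledgers

**Accuracy in blocks.** A *ledger* on a ground set $V$ is a pair $(a,d)$ with $a\in\mathbb R_{>0}^V$ and $d\in\mathbb R$. It *accepts* $S$ if $a(S)\ge d$ and *rejects* $S$ otherwise.

Fix an integer $\Delta\ge1$ and order $V$ by decreasing $a_i$, breaking ties by index. Let $S^+$ be $S$ together with the first $\Delta$ blocks outside it, or all of $V$ if fewer remain.

**Definition 3 (Accurate ledger).** A ledger $(a,d)$ on $[n]$ is *$\Delta$-accurate* if, for every $S$:

1. if $S$ clears, the ledger accepts $S^+$;
2. if the ledger accepts $S$, then $S^+$ clears.

An agent can plan with such a ledger and then archive $\Delta$ more blocks to be safe.

**Probing loop.** Our strategy keeps one candidate ledger for each possible pattern of probe answers. In each round it takes a centerpoint of the surviving candidates as its hypothesis and probes a test family built from that hypothesis. If all answers match, the hypothesis is $\Delta$-accurate. Otherwise a $1/(n+2)$ fraction of the candidates is eliminated.

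### 2.3 Theory: Probing Leaves a Square-Root Gap

We state the results and their intuition here. Appendices A–D contain the proofs.

**Small differences stay hidden.** When all blocks are nearly equal, the flag almost always just counts them.

**Theorem 1 (Lower bound with undo).** For every $n\ge12$ and $t\ge2$ there is a distribution over instances with unit costs, a known deficit, and sizes in $\{\ell,\ell+1\}$ for an integer $\ell=O(\sqrt{nt})$, with the following property. Every agent with $Q$ probes and rate at most $I$, where
$$\log(Q+1)+2(I+1)\le t,$$
has expected excess at least
$$\frac1{52}\sqrt{\frac nt}-\frac14 .$$

A single extra token per block is invisible to the probes. Collected over the right $\Theta(n)$ blocks, these tokens save $\Theta(n/\ell)$ archives.

**No size profile hides more.** One might expect harder instances from sizes spread over many scales, or from a deficit that almost no set meets. The next theorem rules this out.

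**Theorem 2 (Rebuilding the dashboard).** For all integers $n,\Delta\ge1$, a deterministic strategy with no side information finds a $\Delta$-accurate ledger on every instance using
$$O\big(n^{28}\,e^{648n/\Delta^2}\big)$$
probes. For any costs in $[0,1]$, even costs revealed after the probing, this ledger yields a clearing set of excess at most $2\Delta$.

To see where the exponent comes from, suppose a hypothesis misjudges some set $O$ by $\Delta$ blocks. Start from a central fractional point near its boundary and move a fraction $\theta=\Theta(1/\Delta)$ of the way toward $O$. This already creates an error of several blocks, which survives rounding. About $e^{O(\theta^2n)}$ random sets suffice to realize all such small moves without knowing $O$.

**Corollary 1 (Square-root law).** For all sufficiently large $n$ and $n^{29}\le Q\le2^{n/1000}$, the least worst-case expected excess achievable with $Q$ probes and no side information is $\Theta(\sqrt{n/\log Q})$.

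## 3 Analysis

**How much must a dashboard say?** Apply Theorem 1 with $t$ a small constant times $n/\Delta^2$. For $\Delta\ge1$, expected excess at most $\Delta$ then requires
$$I+\log(Q+1)+1=\Omega(n/\Delta^2).$$
With subexponentially many probes, bounded excess needs a constant number of bits per block. This supports the per-block design of the dashboard in [1], which a single bulky block does not require.

**Does noisy perception help?** The dashboard-free agent in [1] sees $\ln s_i+\varepsilon_i$ for each block, with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$.

**Corollary 2.** For $n\ge12$ and $\sigma>0$, an agent with these observations and $Q$ probes has, on some unit-cost instance, expected excess at least
$$\frac1{52}\sqrt{\frac{n}{\log(Q+1)+1/\sigma+2}}-\frac14 .$$

**Is a lower limit on $Q$ needed?** At least linearly many probes are needed. Give block 1 size $n$, and give each other block size $n$ or $1$ by a fair coin. Let $D$ be the total size of the large blocks, and use unit costs.

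A set clears exactly when it contains every large block. Given the agent's coins, the answers carry at most $Q$ bits, and the output $S$ leaves at most $|S|-1$ sizes undetermined. Hence $n-1\le Q+\mathbb E|S|-1$. Since $\mathbb E[\mathrm{OPT}]=(n+1)/2$, the expected excess is at least $(n-1)/2-Q$.

## 4 Related Work

**Context management with and without sizes.** We take the make-room problem, the rate of an interface, and the perception channel from [1]. Context compaction theory [2] studies what a bounded context can retain. Non-linear paging [3] allows general feasibility functions but does not count queries to them.

**Optimization through oracles.** Exponential oracle lower bounds for solving knapsack exactly are classical [4]. Other work hides the capacity [5], or hides the values behind comparisons [6]. Theorem 1 uses the familiar device of making an oracle look like a function of cardinality, as in lower bounds for submodular optimization [7]. We know of no earlier tight additive guarantee for knapsack with hidden sizes and feasibility queries.

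**Learning halfspaces and subset sums.** Probes are membership queries to a monotone halfspace. For integer weights at most $w$, exact learning takes $n^{O(w)}$ such queries [8]. Reconstruction attacks [9] recover data from approximate numerical subset sums. Theorem 2 places no bound on the weights, sees only a flag, and gives a guarantee for every set.

Our outer loop follows cutting-plane learning [10] and the reduction from membership queries to small certificates [11]. At the center of the cube, Lemma 1 is essentially the known fact that random $0/1$ polytopes contain a scaled cube [12]. We move the center using the optimal-design argument of Kiefer and Wolfowitz [13]. Lemma 2 uses systematic sampling [14]. The main new step is the test family of Lemma 3.

## 5 Conclusion

Undo removes the bulky-block separation, but a polynomial gap remains. Against a sufficiently large polynomial number of probes, a dashboard is worth $\Theta(\sqrt{n/\log n})$ recoveries on the worst single overflow. Nearly equal blocks attain this gap, and no choice of sizes or bounded costs gives a larger order.

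## References

1. B. Xu, H. Li, K. Zhang. LLM agents are latent context managers: Eliciting self-managed context via state proprioception. arXiv:2606.30005, 2026.
2. H. Tirmazi, S. Markelon, A. Bishop, M. Mitzenmacher. Context compaction theory. arXiv:2608.01326, 2026.
3. I. Doron-Arad, J. Naor. Non-linear paging. arXiv:2404.13334, 2024.
4. D. Hausmann, R. Kannan, B. Korte. Exponential lower bounds on a class of knapsack algorithms. *Math. Oper. Res.*, 1981.
5. Y. Disser, M. Klimm, N. Megow, S. Stiller. Packing a knapsack of unknown capacity. arXiv:1307.2806, 2013.
6. R. Barat, S. Barman, N. Das, S. Midigeshi. Packing linear programs and fractional knapsack using comparison oracles. arXiv:2607.19557, 2026.
7. Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
8. H. Abasi, A. Abdi, N. Bshouty. Learning Boolean halfspaces with small weights from membership queries. *ALT*, 2014.
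9. I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
10. W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
11. T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
12. A. Giannopoulos, M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 2002.
13. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
14. W. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.
15. S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
16. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

## A Technical Setup

We use four standard facts.

- **(F1) Hoeffding's inequality.** A sum of $k$ independent fair bits exceeds its mean by $u\ge0$ or more with probability at most $e^{-2u^2/k}$. The same holds for the lower tail.
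- **(F2) Data processing.** For laws $P,P'$ and an event $\mathcal B$, we have $\mathrm{KL}(P\|P')\ge P(\mathcal B)\log(1/P'(\mathcal B))-1$.
- **(F3) Counting halfspaces** [15]. There are $2^{O(n^2)}$ threshold functions on $\{0,1\}^n$.
- **(F4) Centerpoint theorem** [16]. Every finite nonempty $X\subset\mathbb R^k$ has a point $p\in\operatorname{conv}X$ such that each closed halfspace containing $p$ contains at least $|X|/(k+1)$ points of $X$.

## B Proof of Theorem 1

Set
$$m=\lfloor n/4\rfloor\ge n/5,\qquad \ell=\lceil\sqrt{2mt}\,\rceil,\qquad g=\ell+\tfrac12 .$$
Draw the sizes independently and uniformly from $\{\ell,\ell+1\}$, and let $D=\lceil g(m-\frac12)\rceil$. Sizes are integers, so $S$ clears exactly when $s(S)\ge g(m-\frac12)$.

**Step 1: a fixed probe usually just counts.** The *default answer* for $S$ is that it clears if and only if $|S|\ge m$. Call $S$ a *surprise* if its true answer differs.

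If $|S|<m$, fix a superset with $m-1$ blocks. A surprise forces that superset's size at least $g/2$ above its mean. If $|S|\ge m$, fix a subset with $m$ blocks. A surprise forces that subset's size at least $g/2$ below its mean. By (F1), either case has probability at most
$$e^{-g^2/(2m)}\le2^{-t}.$$

**Step 2: adaptivity and side information.** Run the agent on its observation $Y$ and coins $U$, feeding it default answers. Define its behavior arbitrarily on impossible transcripts. This produces at most $Q+1$ sets, including the output, all determined by $(Y,U)$. Let $\mathcal B$ be the event that one of them is a surprise.

Let $P$ be the true law of $(s,Y,U)$, and let $P'$ be the product of the laws of $s$ and $(Y,U)$. Then $\mathrm{KL}(P\|P')\le I$. Step 1 gives
$$P'(\mathcal B)\le(Q+1)2^{-t}\le2^{-2(I+1)},$$
so (F2) yields $P(\mathcal B)\le\frac12$.

Outside $\mathcal B$, the real run equals the default run, by induction over the probes. Its output clears and is not a surprise, so it has at least $m$ blocks.

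**Step 3: the optimum is smaller.** By (F1), at least $m$ blocks have size $\ell+1$, except with probability at most $e^{-n/8}\le\frac14$. Using only those blocks gives
$$\mathrm{OPT}\le\Big\lceil\frac{g(m-\frac12)}{\ell+1}\Big\rceil\le m-\frac m{2\ell+2}+1 .$$

**Step 4: combine.** Since $2\ell+2\le4\sqrt{2mt}$,
$$\frac m{2\ell+2}\ge\sqrt{\frac m{32t}}\ge\frac1{13}\sqrt{\frac nt}.$$
With probability at least $\frac14$, the excess is therefore at least $\frac1{13}\sqrt{n/t}-1$. It is never negative, which proves the claim. ∎

## C Proof of Theorem 2

There are five parts. Part (A) finds few sets whose convex hull contains all small moves along a hyperplane. Part (B) rounds points of that hull. Parts (C) and (D) build the test family, and part (E) searches for a ledger that passes it.

### (A) A small hull contains a shrunken slice

**Lemma 1.** Let $a\in\mathbb R_{>0}^m$ and $\Pi=\{z\in[0,1]^m:a\cdot z=\beta\}$. Suppose every coordinate takes both values $0$ and $1$ on $\Pi$. For $0<\theta\le\frac12$ there are $x\in\Pi$ and $\mathcal S\subseteq\{0,1\}^m$ with
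$$|\mathcal S|=O(m^5e^{4\theta^2m})\qquad\text{and}\qquad(1-\theta)x+\theta\Pi\subseteq\operatorname{conv}\mathcal S .$$

*Proof.* **The center.** Averaging the points given by the hypothesis shows that $\Pi$ meets the open cube. Let $x$ maximize $\sum_i(\ln z_i+\ln(1-z_i))$ over $\Pi$. For every $z\in\Pi$ the derivative at $x$ in direction $z-x$ vanishes, which means
$$\sum_i\Big(\frac{z_i}{x_i}+\frac{1-z_i}{1-x_i}\Big)=2m .$$
Since $z_i^2\le z_i$ and $(1-z_i)^2\le1-z_i$,
$$\sum_i\frac{(z_i-x_i)^2}{x_i(1-x_i)}=\sum_i\Big(\frac{z_i^2}{x_i}+\frac{(1-z_i)^2}{1-x_i}-1\Big)\le m.\tag{1}$$

Choosing $z$ with $z_i=1$, and then with $z_i=0$, gives $\rho\le x_i\le1-\rho$ for $\rho=1/(m+1)$. Each point $x\pm\rho e_i$ thus lies in the cube and is a convex combination of at most $m+1$ vertices. Put these $O(m^2)$ vertices in $\mathcal S$. Their hull contains the $\ell_1$-ball of radius $\rho$ around $x$.

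**One direction.** Fix $z\in\Pi$ and put $u=x+2\theta(z-x)\in[0,1]^m$. Let $p_x,p_u$ be the product laws on $\{0,1\}^m$ with means $x,u$, and let $\omega=p_u/p_x$. For $R\sim p_x$ we have $\mathbb E\,\omega(R)=1$ and $\mathbb E[\omega(R)(R-u)]=0$. By (1),
$$\mathbb E\,\omega(R)^2=\prod_i\Big(1+\frac{(u_i-x_i)^2}{x_i(1-x_i)}\Big)\le\Lambda:=e^{4\theta^2m}.$$

Draw a batch of $M=\lceil64m^2(m+1)^2\Lambda\rceil$ independent samples $R_j\sim p_x$, and set
$$W=\frac1M\sum_j\omega(R_j),\qquad G=\frac1M\sum_j\omega(R_j)(R_j-u).$$
Chebyshev's inequality gives $\Pr[W<\frac12]\le4\Lambda/M\le\frac14$. Each coordinate of $G$ has second moment at most $\Lambda/M$, so $\mathbb E\|G\|_1\le m\sqrt{\Lambda/M}\le\rho/8$. Markov's inequality gives $\Pr[\|G\|_1>\rho/2]\le\frac14$.

Hence, with probability at least $\frac12$, the point $\tilde u=u+G/W$ is a convex combination of the samples with $\|\tilde u-u\|_1\le\rho$. In that case
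$$(1-\theta)x+\theta z=\tfrac12\tilde u+\tfrac12(x+u-\tilde u)$$
lies in the hull of the batch and the ball.

**All directions.** Each extreme point of $\Pi$ lies on an edge of the cube. Each edge meets $\Pi$ at most once, so there are at most $m2^{m-1}$ extreme points. Draw $2m$ independent batches. The probability that some extreme point fails in all of them is at most $m2^{m-1}4^{-m}<1$. Add a successful choice of batches to $\mathcal S$. Convexity extends the inclusion to all of $\Pi$. ∎

### (B) Rounding against an unknown size vector

For $R,R'\subseteq[m]$, arrange each of $R\setminus R'$ and $R'\setminus R$ in a cycle by index. A *splice* of $R$ and $R'$ is the union of $R\cap R'$ with one cyclic interval from each cycle. Empty and full intervals are allowed. Each pair has $O(m^4)$ splices.

**Lemma 2.** Let $a\in(0,\mu]^m$, $s\in\mathbb R_{\ge0}^m$, $\mathcal S\subseteq\{0,1\}^m$ and $y\in\operatorname{conv}\mathcal S$. There are splices $T^\uparrow,T^\downarrow$ of members of $\mathcal S$ such that
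$$a(T^\uparrow)\le a\cdot y+4\mu,\qquad s(T^\uparrow)\ge s\cdot y,$$
$$a(T^\downarrow)\ge a\cdot y-4\mu,\qquad s(T^\downarrow)\le s\cdot y.$$

*Proof.* Maximize the mean of $s(R)$ over distributions on $\mathcal S$ under which $a(R)$ has mean $a\cdot y$. This linear program has two equality constraints, so some optimum is supported on at most two sets. Its mean $y'=\alpha R+(1-\alpha)R'$ satisfies $a\cdot y'=a\cdot y$ and $s\cdot y'\ge s\cdot y$.

Divide a circle of length 1 into consecutive arcs for the blocks of $R\setminus R'$, with lengths proportional to $a_i$. Place a uniformly rotated window of length $\alpha$ on it, and let $z_i$ be the covered fraction of arc $i$. Do the same for $R'\setminus R$ with a window of length $1-\alpha$. Omit a circle if its set is empty. Set $z_i=1$ on $R\cap R'$ and $z_i=0$ outside $R\cup R'$.

Every outcome has $a\cdot z=a\cdot y$, and $\mathbb Ez=y'$. Some outcome therefore has $s\cdot z\ge s\cdot y$. At most four of its coordinates are fractional, one for each window endpoint. The splice $T^\uparrow=\{i:z_i>0\}$ satisfies the first two inequalities.

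For $T^\downarrow$, minimize in the linear program, choose an outcome with $s\cdot z\le s\cdot y$, and take $\{i:z_i=1\}$. ∎

### (C) A one-sided test family

**Lemma 3.** Let $(a,d)$ be a ledger on a set $V$ with $|V|\le n$. There is a family $\mathcal T$ of $O(n^{24}e^{648n/\Delta^2})$ subsets of $V$ with the following property. If a ledger $(s,D)$ agrees with $(a,d)$ on $\mathcal T$, then for every $O\subseteq V$,
$$(a,d)\text{ rejects }O^+\quad\Longrightarrow\quad(s,D)\text{ rejects }O .$$

*Proof.* If $\Delta<18$, take all subsets. Otherwise put $\theta=9/\Delta\le\frac12$. Number the blocks $1,\dots,|V|$ in the order of Section 2.2.

**Construction.** Include $V\setminus F$ for every $F$ with $|F|\le9$.

For each $h\in V$, write $P=\{1,\dots,h\}$ and $\mu=a_h$. Call $h$ *regular* if
$$a(P)<d\qquad\text{and}\qquad a(V)\ge d+5\mu .$$
For regular $h$, set $\beta=d-a(P)+4\mu$ and
$$\Pi=\{z\in[0,1]^{V\setminus P}:a\cdot z=\beta\}.$$
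All weights outside $P$ are at most $\mu$, and $\mu\le\beta\le a(V\setminus P)-\mu$. Every coordinate therefore takes both values $0$ and $1$ on $\Pi$.

Take $x$ and $\mathcal S$ from Lemma 1. Include every set $(P\setminus F)\cup T$, where $F\subseteq P$, $|F|\le9$, and $T$ is a splice of two members of $\mathcal S$. The total number of sets is
$$O\big(n\cdot n^9\cdot(n^5e^{4\theta^2n})^2\cdot n^4\big)=O(n^{24}e^{648n/\Delta^2}).$$

**Easy cases.** Suppose $a(O^+)<d$. If $O^+=V$, the test $V$ shows that $(s,D)$ rejects every set.

Otherwise $E=O^+\setminus O$ has $\Delta$ elements. Let $h=\max E$, with $P$ and $\mu$ as above. Then $E\subseteq P\subseteq O^+$, so $a(P)<d$, and every block of $E$ has $a_i\ge\mu$.

If $h$ is not regular, then $a(V)<d+5\mu$. Removing five blocks of $E$ from $V$ gives a tested set that $(a,d)$ rejects. It contains $O$, so $(s,D)$ rejects $O$.

**Regular case.** Assume for contradiction that $s(O)\ge D$.

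First, $x\in\operatorname{conv}\mathcal S$. Lemma 2 gives a splice $T^\downarrow$ with $a(P\cup T^\downarrow)\ge d$ and $s(T^\downarrow)\le s\cdot x$. The set $P\cup T^\downarrow$ is tested, so both ledgers accept it. Hence
$$s(P)+s\cdot x\ge D.\tag{2}$$

Second, $a(O\setminus P)=a(O^+)-a(P)<\beta$. Raising coordinates of the indicator of $O\setminus P$ therefore produces a point $w\in\Pi$. It satisfies
$$s(P)+s\cdot w\ge s(O^+)\ge D+s(E).\tag{3}$$

The point $y=(1-\theta)x+\theta w$ lies in $\Pi\cap\operatorname{conv}\mathcal S$. By (2), (3) and Lemma 2, some splice $T^\uparrow$ has
$$s(P\cup T^\uparrow)\ge D+\theta s(E),\qquad a(P\cup T^\uparrow)\le d+8\mu .$$

Let $F$ consist of the nine blocks of $E$ with smallest $s_i$. Then $s(F)\le(9/\Delta)s(E)=\theta s(E)$, while $a(F)\ge9\mu$. The tested set $(P\setminus F)\cup T^\uparrow$ is thus accepted by $(s,D)$ and rejected by $(a,d)$. This contradicts their agreement on $\mathcal T$. ∎

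### (D) A two-sided test family

**Lemma 4.** For every ledger $(a,d)$ on $[n]$ there is a family of $O(n^{25}e^{648n/\Delta^2})$ sets such that, if the ledger predicts all their probe answers correctly, it is $\Delta$-accurate.

*Proof.* Include the family of Lemma 3. It contains $[n]$ and gives condition 1 of Definition 3.

Number the blocks as before. For each $h<n$, define two ledgers on $V_h=\{h+1,\dots,n\}$. The first accepts $O$ when $(a,d)$ rejects $[n]\setminus O$. The second accepts $O$ when $[n]\setminus O$ does not clear. The two conditions read
$$a(O)>a([n])-d\qquad\text{and}\qquad s(O)>s([n])-D.$$
On a finite ground set, slightly raising the thresholds makes them non-strict, so both are ledgers. Apply Lemma 3 to the first, and include the complements in $[n]$ of its test sets.

To check condition 2, let $a(S)\ge d$. If $S^+=[n]$, it clears. Otherwise let $h=\max(S^+\setminus S)$ and $O=[n]\setminus S^+\subseteq V_h$.

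Forming $O^+$ within $V_h$ adds at most $\Delta$ blocks, each of weight at most $a_h$. Forming $S^+$ added $\Delta$ blocks, each of weight at least $a_h$. Therefore
$$a([n]\setminus O^+)\ge a(S^+)-\Delta a_h\ge a(S)\ge d .$$
So the first ledger rejects $O^+$. By Lemma 3 the second rejects $O$, which says that $S^+$ clears. ∎

### (E) Finding and using the ledger

For each pattern of probe answers produced by some instance, fix one such instance $(s,D)\in\mathbb R^{n+1}$. By (F3), there are $2^{O(n^2)}$ of these candidates.

In each round, let $(a,d)$ be a centerpoint of the survivors. It lies in their convex hull, so its weights are positive. Probe the family of Lemma 4. If every answer matches, return $(a,d)$.

Otherwise let $S$ be a mismatch, and discard all candidates that answer it incorrectly.

- If $a(S)\ge d$, this discards every candidate in the halfspace $s(S)-D\ge0$.
- If $a(S)<d$, it discards every candidate in the halfspace $s(S)-D\le a(S)-d$.

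Either closed halfspace contains the centerpoint. By (F4), at least a $1/(n+2)$ fraction of the survivors is removed. The candidate for the true pattern always survives, so the process ends within $O(n^3)$ rounds. This gives the probe bound.

Finally, let $c\in[0,1]^n$, let $O$ be a cheapest clearing set, and let $S$ be a cheapest set accepted by $(a,d)$. Condition 1 gives $c(S)\le c(O^+)\le\mathrm{OPT}+\Delta$. Condition 2 says that $S^+$ clears, and $c(S^+)\le\mathrm{OPT}+2\Delta$. ∎

## D Proofs of the Corollaries

**Corollary 1.** For the lower bound, use Theorem 1 with $I=0$ and $t=\log(Q+1)+2$. In the stated range, $n/t\ge676$ for large $n$, so the bound is at least $\frac1{104}\sqrt{n/t}$.

For the upper bound, take $\Delta=\lceil255\sqrt{n/\ln Q}\,\rceil$ in Theorem 2. The exponential factor is at most $Q^{0.01}$. For large $n$, the factor $O(n^{28})$ is at most $Q^{0.99}$. ∎

**Corollary 2.** Use the distribution of Appendix B with $t=\log(Q+1)+1/\sigma+2$. Each $\ln s_i$ has variance at most $1/(4\ell^2)$, and $\ell^2\ge2mt\ge2n/(5\sigma)$. The blocks are independent, so the capacity formula for a Gaussian channel bounds the rate by
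$$\frac n2\log\Big(1+\frac1{4\ell^2\sigma^2}\Big)\le\frac{n}{8\ell^2\sigma^2\ln2}\le\frac{5}{16\sigma\ln2}\le\frac1{2\sigma}.$$
Theorem 1 applies with $I=1/(2\sigma)$. ∎

## E Limitations

The model covers one overflow and measures additive excess. It does not let the agent insert filler of a chosen token length, which would provide a ruler finer than one block.

Theorem 2 counts probes only. It does not charge for computation or for storing answers. It limits which separations can be proved and is not proposed as a practical policy.

We have not optimized the exponent 29, and the optimal excess is open for $Q$ between about $n$ and $n^{29}$. We also do not prove a matching upper bound when $I$ is much larger than $\log Q$.
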